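# A Maximum Principle for Variance-Bonus Exploration with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When trials are expensive, an exploration bonus should be just large enough to cover the error of the world model. For a Gaussian Process (GP), the classical choice is the posterior standard deviation. Variance-Bonus Monte Carlo Tree Search (VB-MCTS) uses the much smaller posterior variance. This work asks for which kernels the variance is enough. We prove a maximum principle for the Laplace kernel and all its scale mixtures: in every dimension and for every data set, no posterior covariance exceeds the posterior variance in absolute value, and every prediction weight lies in $[-1,1]$. The variance is therefore *exactly* the worst-case error over kernel expansions with unit $\ell_1$ norm. In deterministic MDPs, this gives a sharp threshold in the Matérn family. For smoothness $\nu\le 1/2$, one fixed variance bonus is optimistic and PAC at all accuracies. For $\nu>1/2$, and for the squared exponential kernel, every fixed variance bonus can miss the best of three actions forever. With the Laplace kernel, the variance bonus attains the optimal sample complexity $\epsilon^{-m}$ in feature dimension $m$, whereas a fixed standard-deviation bonus can require $\epsilon^{-2m}$ trials.

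## 1 Introduction

In tasks such as disease control, a policy must be learned from very few trials. Zou et al. [2021] proposed VB-MCTS for this setting. It fits a GP to deterministic transitions, plans in the mean MDP, and adds a multiple of the posterior variance $\sigma^2$ to the reward. Its PAC analysis rests on the assertion that the model error is at most a constant times $\sigma^2$.

Standard GP theory supplies only a constant times $\sigma$. The difference matters: a bonus of order $\sigma^2$ stops rewarding a familiar region much earlier. Faster error rates are known when the data fill the domain, but an agent leaves most of the domain unvisited. We therefore ask: **for which kernels does the variance at a point bound the error at that point, whatever data have been collected?**

The question reduces to an inequality for the posterior covariance $k_n$,

$$|k_n(x,z)|\le C\,k_n(x,x)\qquad\text{for all data sets and all }x,z.$$

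On the line, the Laplace kernel satisfies it because its GP is Markov. Already in the plane that argument is unavailable, and prediction weights can be negative. Nevertheless, we show that the inequality holds with $C=1$ in every dimension. The proof uses an identity for Euclidean distances, tested with weights given by the perimeters of triangles.

This paper makes three contributions. **(1)** We prove the maximum principle, with the best possible constant, for all mixtures of Laplace kernels. **(2)** We derive a PAC guarantee for variance-bonus planning with these kernels. For the Laplace kernel, its dependence on the accuracy is optimal. **(3)** We show that smoother kernels admit no finite $C$ and can make the algorithm fail. These include the squared exponential (SE) kernel used in VB-MCTS.

## 2 Related Work

Most GP exploration methods use the standard deviation, following GP-UCB [Srinivas et al., 2010]. For noise-free bandits on a ball of the reproducing kernel Hilbert space (RKHS), this choice is nearly optimal [Iwazaki, 2025]. Covering-number guarantees are known for GP-Rmax [Grande et al., 2014] and for nearest-neighbor control of deterministic systems [Ni et al., 2019]. Kolter and Ng [2009] studied the tabular analogue of a variance bonus, of order $1/n$, and showed that random transitions can prevent it from being PAC-MDP. Our counterexample is deterministic and is caused by the kernel. It also differs from the overconfidence of analytic kernels described by Karvonen and Oates [2026], since it covers Matérn-$3/2$ and Matérn-$5/2$.

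A second line of work concerns kernel approximation. Superconvergence theory gives improved rates for special targets [Schaback, 2018], including the $\ell_1$ expansions considered here [Karvonen et al., 2025, Example 12]. That argument bounds the error at $x$ by a multiple of $\sigma(x)\sup_z\sigma(z)$. We replace the supremum by $\sigma(x)$. Bounded prediction weights are known for quasi-uniform data [Hangelbroek et al., 2010], and for arbitrary data with the Laplace kernel on the line [Song et al., 2013].

The closest result we know for arbitrary geometry is due to Mayboroda and Maz'ya [2009]. In odd dimension $m\ge3$, their estimates bound the Green function of $(-\Delta)^{(m+1)/2}$ on any bounded domain by a dimension-dependent constant times the distance to the boundary. Their method of testing an equation against a weighted copy of its solution inspired our proof. To our knowledge, the dimension-free inequality with constant one is new.

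## 3 Variance-Bonus Planning with Laplace Mixtures

### 3.1 The Task as MDP

We consider repeated episodes of a deterministic MDP with horizon $T$. All vector norms are Euclidean.

**State and Action.** States lie in $\mathbb R^D$, and actions lie in a compact metric space $\mathcal A$. Known continuous maps $\phi_t(s,a)\in\mathbb R^m$, which are $L_\phi$-Lipschitz in $s$, provide the features. A bounded set $\mathcal X$ contains the features of all reachable pairs.

**Transition.** The next state is $s_{t+1}=f(\phi_t(s_t,a_t))$. For a kernel $k$, the unknown $f$ belongs to

$$\mathcal F_B=\Big\{\int_{\mathbb R^m}k(\cdot,z)\,d\eta(z):\ \eta\text{ is an }\mathbb R^D\text{-valued measure of total variation at most }B\Big\}.$$

This class contains all expansions $\sum_i c_ik(\cdot,z_i)$ with $\sum_i\|c_i\|\le B$. For the Laplace kernel, every smooth compactly supported function lies in some $\mathcal F_B$ (see the proof of Theorem 4).

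**Reward.** The reward is $R(s_{t+1})$, where $R$ is known and $L_r$-Lipschitz. Let $V_t^*$ be the optimal undiscounted value, with $V_{T+1}^*=0$. We assume that each $R+V^*_{t+1}$ is $L$-Lipschitz. An episode is *$\epsilon$-bad* if its return is below $V_1^*(s_1)-\epsilon$.

### 3.2 Model-based Policy Search

**World Model Learning.** Let $k(x,y)=\kappa(\|x-y\|)$ be strictly positive definite, with $\kappa(0)=1$. Hyper-parameters are fixed, and length-scales are absorbed into the features. Given inputs $x_1,\dots,x_n$ and a noise parameter $\omega\ge0$, put $K_{ij}=k(x_i,x_j)$ and $\mathbf k(x)_j=k(x,x_j)$. The prediction weights, mean and covariance are

$$\lambda(x)=(K+\omega^2I)^{-1}\mathbf k(x),\qquad \mu_n(x)=\sum_j\lambda_j(x)f(x_j),\qquad k_n(x,z)=k(x,z)-\mathbf k(z)^\top\lambda(x).$$

The variance is $\sigma_n^2(x)=k_n(x,x)$. If $\omega=0$, repeated inputs are discarded. By linearity, $f(x)-\mu_n(x)=\int k_n(x,z)\,d\eta(z)$, and hence

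$$\sup_{f\in\mathcal F_B}\|f(x)-\mu_n(x)\|=B\sup_z|k_n(x,z)|.\tag{1}$$

We call $k$ a *Laplace mixture* if $\kappa(r)=\int e^{-ur}d\pi(u)$ for a probability measure $\pi$ on $(0,\infty)$. Examples are the Laplace kernel $e^{-r}$, which is Matérn-$1/2$, and $e^{-r^\alpha}$ for $0<\alpha<1$. So is every Matérn kernel with $\nu<1/2$, for which $d\pi(u)\propto(u^2-1)^{-\nu-1/2}du$ on $(1,\infty)$. We write $\rho(r)=2(1-\kappa(r))$ for the prior variance of an increment.

**Planning with the Variance Bonus.** Fix $\beta>0$. With $n$ observations, set $\tilde V^n_{T+1}=0$ and

$$\tilde V_t^n(s)=\max_{a\in\mathcal A}\Big\{\beta\sigma_n^2(\phi_t(s,a))+(R+\tilde V_{t+1}^n)\big(\mu_n(\phi_t(s,a))\big)\Big\}.\tag{2}$$

As in the analysis of Zou et al., we assume that the planner solves (2) exactly. Their state and reward bonuses combine into this single term when $R$ is linear.

> **Algorithm 1: Variance-Bonus Planning** (after Zou et al. [2021])
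>
> 1. Play one episode with random actions and fit the GP.
> 2. At each step of every later episode, play a maximizer of (2) at the current state, observe the next state, and update the GP.

### 3.3 The Maximum Principle

**Theorem 1.** *Let $k$ be a Laplace mixture. For every dimension $m$, every data set, every $\omega\ge0$ and all $x,y,z\in\mathbb R^m$:*

**(a)** $|k_n(x,z)|\le\sigma_n^2(x)$. *Consequently,*

$$\sup_{f\in\mathcal F_B}\|f(x)-\mu_n(x)\|=B\sigma_n^2(x).$$

**(b)** $|\lambda_j(x)|\le1$ *for every $j$.*

**(c)** *Both $|k_n(x,z)-k_n(y,z)|$ and $|\sigma_n^2(x)-\sigma_n^2(y)|$ are at most $\rho(\|x-y\|)$. For $f\in\mathcal F_B$, we have $\|\mu_n(x)-\mu_n(y)\|\le2B\rho(\|x-y\|)$.*

The main step concerns Lévy's Brownian motion.

**Lemma 1.** *Let $x,y,z_1,\dots,z_n$ be distinct points of a Euclidean space, with $n\ge1$. Let $Z$ be a centered Gaussian field on them with $\operatorname{Var}(Z_u-Z_v)=2\|u-v\|$. Let $G$ be the conditional covariance of $Z-Z_{z_1}$ given all $Z_{z_j}-Z_{z_1}$. Then $|G(x,y)|\le G(x,x)$.*

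*Proof.* For coefficients that sum to zero,

$$\operatorname{Var}\Big(\sum_u c_uZ_u\Big)=-\sum_{u,v}c_uc_v\|u-v\|.\tag{3}$$

This is positive unless $c=0$ [Schoenberg, 1937]. By scaling, assume $\|x-y\|=1$. Define

$$p_j=\|z_j-x\|+\|z_j-y\|-1\ge0,\qquad w_j=\|z_j-x\|-\|z_j-y\|.$$

**Reduction.** Put $\bar Z=(Z_x+Z_y)/2$, $H=(Z_y-Z_x)/2$ and $U_j=Z_{z_j}-\bar Z-w_jH$. By (3) and polarization, $H$ has variance $1/2$ and is independent of $U$. The covariance of $U$ is the positive definite matrix

$$N_{ij}=\tfrac12(p_i+p_j+1-w_iw_j)-\|z_i-z_j\|.\tag{4}$$

Let $A=\bar Z-Z_{z_1}$. When the conditioning variables vanish, $U=-A\mathbf 1-Hw$. Substituting this into the joint density of $(H,U)$ shows that the conditional precision matrix of $(A,H)$ is

$$\begin{pmatrix}E_0&C\\C&E_1+2\end{pmatrix},\qquad E_0=\mathbf 1^\top N^{-1}\mathbf 1,\quad C=\mathbf 1^\top N^{-1}w,\quad E_1=w^\top N^{-1}w.$$

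Now $Z_x-Z_{z_1}=A-H$ and $Z_y-Z_{z_1}=A+H$. If $\Delta>0$ is the determinant of the precision matrix, inversion gives

$$G(x,x)-G(x,y)=\frac{2(E_0+C)}{\Delta},\qquad G(x,x)+G(x,y)=\frac{2(E_1+2+C)}{\Delta}.$$

It suffices to prove $|C|\le E_0$ and $|C|\le E_1+2$.

**A distance identity.** Place the origin at $(x+y)/2$. Then $\|z_j\|^2=(p_j^2+2p_j+w_j^2)/4$, and the coordinate of $z_j$ along $y-x$ is $(p_j+1)w_j/2$. Writing $z_j^\perp$ for the orthogonal component, we have

$$4\|z_i-z_j\|^2=p_i^2+2p_i+w_i^2+p_j^2+2p_j+w_j^2-2(p_i+1)(p_j+1)w_iw_j-8\langle z_i^\perp,z_j^\perp\rangle.$$

Solve (4) for $\|z_i-z_j\|$, square, and compare the two expressions. After adding $(3+w_iw_j)N_{ij}$ to both sides, we obtain

$$\begin{aligned}(p_i+p_j+4)N_{ij}={}&(3+w_iw_j)N_{ij}+N_{ij}^2+\tfrac12p_ip_j(1+w_iw_j)\\&+\tfrac14(1-w_i^2)(1-w_j^2)+2\langle z_i^\perp,z_j^\perp\rangle.\end{aligned}\tag{5}$$

**Perimeter weights.** Take a nonzero $g\in\mathbb R^n$, and set

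$$E=g^\top N^{-1}g,\qquad e_j=\frac{(N^{-1}g)_j}{p_j+2},\qquad [v]=\sum_je_jv_j.$$

The denominator $p_j+2$ is the perimeter of the triangle $xyz_j$. Products inside brackets are taken entrywise.

Multiply (5) by $e_ie_j$ and sum over $i,j$. The left side becomes $2[g]$. On the right, Cauchy–Schwarz gives $N\succeq gg^\top/E$. The Schur product theorem then gives $(N_{ij}^2)\succeq(g_i^2g_j^2/E^2)$. The last term of (5) is a Gram matrix and may be dropped. Thus

$$2[g]\ge\frac{3[g]^2+[wg]^2}{E}+\frac{[g^2]^2}{E^2}+\frac{[p]^2+[pw]^2}{2}+\frac{[1-w^2]^2}{4}.\tag{6}$$

We use (6) twice. In each case, write $q_0=[1]$, $q_1=[w]$ and $q_2=[w^2]$.

**The choice $g=\mathbf 1$.** Here $E=E_0$, $[p]=E-2q_0$ and $[pw]=C-2q_1$. By (6),

$$\frac{q_1^2}{E}+\frac{(C-2q_1)^2}{2}\le-\frac{E^2}{2}+2(E+1)q_0-\frac{(2E+1)(E+1)}{E^2}q_0^2\le\frac{E^2}{4E+2}.$$

The last step maximizes over $q_0$. By Cauchy–Schwarz, the left side is at least $C^2/(4E+2)$. Hence $|C|\le E_0$.

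**The choice $g=w$.** If $w=0$, then $C=0$ and we are done. Otherwise $E=E_1$, $[p]=C-2q_0$ and $[pw]=E-2q_1$. By (6), and maximizing over $q_1$,

$$\frac{(C-2q_0)^2}{2}+\frac{(q_0-q_2)^2}{4}+\frac{E+1}{E^2}q_2^2\le-\frac{E^2}{2}+2(E+1)q_1-\frac{2E+3}{E}q_1^2\le\frac{E(E+2)}{2(2E+3)}.$$

Apply Cauchy–Schwarz to $C=(C-2q_0)+2(q_0-q_2)+2q_2$. This gives

$$C^2\le\Big(18+\frac{4E^2}{E+1}\Big)\frac{E(E+2)}{2(2E+3)}=\frac{E(E+2)(E+3)}{E+1}\le(E+2)^2.$$

Hence $|C|\le E_1+2$. ∎

To handle $\omega>0$, we use a known determinantal averaging identity (see Schreurs et al. [2020]). For $S\subseteq\{1,\dots,n\}$, let $\lambda^S$ be the noise-free weights based on the inputs in $S$, extended by zero.

**Lemma 2.** *For a strictly positive definite kernel and $\omega>0$,*

$$\lambda(x)=\sum_SP_S\lambda^S(x),\qquad P_S=\frac{\omega^{2(n-|S|)}\det K_S}{\det(K+\omega^2I)},\qquad\sum_SP_S=1.$$

*The sums run over sets without repeated inputs, including the empty set. Hence $\mu_n$ and $k_n$ are the same averages of their noise-free versions.*

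*Proof.* For diagonal $\Lambda$, we have $\det(M+\Lambda)=\sum_S\det M_S\prod_{i\notin S}\Lambda_{ii}$. Applied to $K+\omega^2I$, this gives $\sum_SP_S=1$. For any $v\in\mathbb R^n$, apply it also to

$$\det\begin{pmatrix}0&\mathbf k(x)^\top\\v&K+\omega^2I\end{pmatrix}=-\det(K+\omega^2I)\,v^\top\lambda(x).$$

Minors containing a repeated input have two equal columns and vanish. The others give $v^\top\lambda(x)=\sum_SP_Sv^\top\lambda^S(x)$. ∎

*Proof of Theorem 1.* All the inequalities survive averaging, so by Lemma 2 we may assume $\omega=0$.

**Embedding.** Schoenberg's theorem [1938] states that if $\Gamma$ is continuous on $[0,\infty)$, $\Gamma(0)=0$ and $\Gamma'$ is completely monotone, then the distances $\Gamma(\|u-v\|^2)^{1/2}$ can be realized in a Hilbert space.

Take $\Gamma(t)=h(\sqrt t)^2$ with $h=1-\kappa$. Both $h'(r)$ and $h(r)/r=\int\!\int_0^ue^{-vr}dv\,d\pi(u)$ are nonnegative mixtures of decaying exponentials, and so is their product. Each $t\mapsto e^{-v\sqrt t}$ is completely monotone. Therefore so is $\Gamma'(t)=h'(\sqrt t)h(\sqrt t)/\sqrt t$. It follows that $1-k$ is a Euclidean metric on every finite set.

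**Part (a).** The claim is trivial if $x=z$ or if either point is a training input. Otherwise, adjoin $J$ auxiliary points to $\{x,z,x_1,\dots,x_n\}$, each at distance $1$ from all other points. The resulting metric is the limit of $1-k$ as $J$ points move away from each other and from the rest. It is still Euclidean, because positive semidefiniteness of a Gram matrix passes to limits.

Let $Z$ be the GP on the original points. Put independent standard normal variables $\zeta_1,\dots,\zeta_J$, independent of $Z$, on the auxiliary points, and let $\bar\zeta$ be their average. Every increment has variance twice the distance. Apply Lemma 1, conditioning on the differences among the training and auxiliary points.

This is the same as conditioning on all $\zeta_i-\bar\zeta$ and all $Z_{x_j}-\bar\zeta$. The first family is independent of the field $Z-\bar\zeta$, whose kernel is $k+1/J$. Thus $G$ is the posterior covariance for the kernel $k+1/J$. Letting $J\to\infty$ proves the inequality. The error formula follows from (1), with the supremum attained at $z=x$.

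**Part (b).** Let $k_{-j}$ be the posterior covariance with $x_j$ omitted. Then

$$\lambda_j(\cdot)=\frac{k_{-j}(x_j,\cdot)}{k_{-j}(x_j,x_j)},$$

since both sides lie in the span of the $k(\cdot,x_i)$ and agree on the inputs. Now apply (a).

**Part (c).** Assume $x\neq y$ and let $u=k_n(x,\cdot)-k_n(y,\cdot)$. By (a), $u(x)\ge0\ge u(y)$. Moreover, $u(x)-u(y)$ is the posterior variance of $Z_x-Z_y$, so it is at most $\rho(\|x-y\|)$.

The function $u$ vanishes on the inputs and equals its own interpolant on $\{x_1,\dots,x_n\}\cup\{x,y\}$. Applying (b) to that set gives

$$|u(z)|\le|u(x)|+|u(y)|\le\rho(\|x-y\|).$$

The variance bound follows from $\sigma_n^2(x)-\sigma_n^2(y)=u(x)+u(y)$. Finally, $\mu_n=\int(k-k_n)(\cdot,z)\,d\eta(z)$, so the covariance bounds for $n$ and for $0$ observations give the bound on $\mu_n$. ∎

Euclidean geometry is essential here. Consider the product kernel $e^{-\|x-y\|_1}$ with inputs $0,he_1,\dots,he_m$, where the $e_i$ are coordinate vectors. The weight of $0$ in the prediction at $(h,\dots,h)$ is $-(m-1)e^{-mh}$. For small $h$, this violates (b) whenever $m\ge3$.

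### 3.4 Sample Complexity

Theorem 1 controls both the error and the regularity of the learned model. To track the latter through the horizon, set $M_{T+1}=0$ and define

$$W_t(r)=L_rr+M_{t+1}(r),\qquad M_t(r)=\beta\rho(L_\phi r)+W_t\big(2B\rho(L_\phi r)\big),$$

$$\Psi(v)=\sum_{t=1}^T\big(\beta v+W_t(Bv)\big).$$

The function $\Psi$ increases continuously from $0$ to $\infty$. Let $\mathcal N(\tau)$ be the least number of cells in a partition of $\mathcal X$ such that $\rho(\|x-y\|)\le\tau/2$ within each cell.

**Theorem 2.** *Let $k$ be a Laplace mixture, $f\in\mathcal F_B$ and $\beta\ge LB$. For every $\epsilon>0$, Algorithm 1 has at most*

$$1+\Big(1+\frac{2\omega^2}{\tau}\Big)\mathcal N(\tau),\qquad\tau=\Psi^{-1}(\epsilon/T),$$

*$\epsilon$-bad episodes. For the Laplace kernel, this is $O(\epsilon^{-m})$ if $\omega=0$ and $O(\epsilon^{-m-1})$ if $\omega>0$, as $\epsilon\to0$.*

*Proof.* We follow the three-part scheme of Strehl et al. [2009].

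**Optimism.** Suppose $\tilde V_{t+1}^n\ge V_{t+1}^*$. By Theorem 1(a), for every $x$,

$$\beta\sigma_n^2(x)+(R+\tilde V_{t+1}^n)(\mu_n(x))\ge(R+V_{t+1}^*)(f(x))+(\beta-LB)\sigma_n^2(x).$$

Backward induction gives $\tilde V_t^n\ge V_t^*$ for all $t$ and $n$.

**Accuracy.** By Theorem 1(c) and backward induction, $M_t$ is a modulus of continuity for $\tilde V_t^n$, and $W_t$ is one for $R+\tilde V_{t+1}^n$. Consider a new input $x$ with variance $v=\sigma_n^2(x)$. If $v=0$, the model does not change. Otherwise,

$$\mu_{n+1}(y)-\mu_n(y)=\frac{k_n(y,x)}{v+\omega^2}\big(f(x)-\mu_n(x)\big),\qquad\sigma_n^2(y)-\sigma_{n+1}^2(y)=\frac{k_n(y,x)^2}{v+\omega^2}.$$

By Theorem 1(a), these changes have size at most $Bv$ and $v$, uniformly in $y$. Another backward induction yields

$$\|\tilde V_t^{n+1}-\tilde V_t^n\|_\infty\le\sum_{i=t}^T\big(\beta v+W_i(Bv)\big).$$

If $x$ is the input chosen at step $t$, then $\|s_{t+1}-\mu_n(x)\|\le Bv$. Therefore

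$$\begin{aligned}\tilde V_t^n(s_t)&\le\beta v+W_t(Bv)+R(s_{t+1})+\tilde V_{t+1}^n(s_{t+1})\\&\le\Psi(v)+R(s_{t+1})+\tilde V_{t+1}^{n+1}(s_{t+1}).\end{aligned}$$

Sum over an episode and use optimism. The loss is at most $\sum_t\Psi(v_t)$, where $v_t$ is the variance at step $t$. So every $\epsilon$-bad episode, apart from the initial random one, contains a step with $v_t>\tau$.

**Learning complexity.** Suppose the cell of $x$ already contains $j\ge1$ observations. The posterior variance is at most the mean squared error of predicting by their average. Hence $\sigma_n^2(x)\le\tau/2+\omega^2/j$. Each cell therefore receives at most $1+2\omega^2/\tau$ visits with variance above $\tau$, which proves the general bound.

For the Laplace kernel, $\rho(r)\le2r$. Thus $\mathcal N(\tau)=O(\tau^{-m})$ and $W_t(r)\le\tilde Lr$, where

$$\tilde L=(L_r+2\beta L_\phi)\sum_{i=0}^{T-1}(4BL_\phi)^i.$$

It follows that $\tau\ge\epsilon/(T^2(\beta+B\tilde L))$. ∎

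The coefficient $\beta=LB$ needs no knowledge of $\epsilon$ and has no factor depending on $m$, $n$ or $\omega$.

The constant $\tilde L$ can be exponential in $T$. To avoid this, the planner can replace $R+\tilde V_{t+1}^n$ in (2) by its largest $L$-Lipschitz minorant. That minorant still dominates $R+V_{t+1}^*$, and taking it is nonexpansive in the supremum norm. The same proof then applies with $W_t(r)=Lr$ and gives $\tau\ge\epsilon/(2\beta T^2)$.

## 4 Comparisons

We now change the kernel and the bonus in turn. The comparisons are worst-case theorems rather than simulations.

**Agents for Comparison.** **VB-Laplace** is Algorithm 1 with the Laplace kernel. **SD-Laplace** uses the same model with the bonus $\beta\sigma_n$. **VB-Smooth** is Algorithm 1 with a kernel such that $\kappa(|\cdot|)$ is continuously differentiable and integrable on $\mathbb R$, $0<\kappa(1)<1$ and $\kappa'(1)<0$. This covers the SE kernel, every Matérn kernel with $\nu>1/2$, and $e^{-r^\alpha}$ for $1<\alpha\le2$.

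**Setting.** We take $T=1$, scalar states, $R(s)=s$ and $\phi_1(s,a)=a$. Action $a$ then earns $f(a)$. Each agent faces the class $\mathcal F_B$ of its own kernel.

| Agent | Worst-case number of $\epsilon$-bad episodes |
|---|---|
| VB-Smooth, any fixed $\beta$ | infinite with probability at least $2/3$ |
| SD-Laplace, any fixed $\beta$ | $\Omega(\epsilon^{-2m})$ |
| **VB-Laplace**, $\beta=B$ | $\Theta(\epsilon^{-m})$ |
| Any agent, Laplace class | $\Omega(\epsilon^{-m})$ in expectation |

*Table 1: Sample complexity for $\omega=0$ and small $\epsilon$.*

### 4.1 Results

**Smooth Kernels.** Above smoothness $1/2$, both the error bound and the learning guarantee fail.

**Theorem 3.** *Take any VB-Smooth kernel and any $\omega\ge0$.*

**(a)** *The ratio $|k_n(x,z)|/\sigma_n^2(x)$ is unbounded over data sets and points.*

**(b)** *For all $B,\beta>0$, there is a three-action problem with $f\in\mathcal F_B$ on which Algorithm 1, started with a uniformly random action, never plays the optimal action with probability $2/3$.*

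*Proof.* Work on a line, extend $\kappa$ evenly, and write $q=\kappa(1)$. Note that $\kappa'(0)=0$.

**(a)** With one noise-free input at $0$, as $\delta\downarrow0$,

$$k_1(\delta,1)=\kappa(1-\delta)-q\kappa(\delta)=|\kappa'(1)|\delta+o(\delta),\qquad\sigma_1^2(\delta)=1-\kappa(\delta)^2=o(\delta).$$

For $\omega>0$, repeating the input $0$ gives this posterior in the limit.

**(b)** The functions $\kappa(z)$, $\kappa(z-1)$ and $\kappa'(z)$ are linearly independent. Indeed, taking Fourier transforms in a linear relation makes $c_1+c_2e^{-i\xi}+ic_3\xi$ vanish on an interval, so all three coefficients are zero. Hence some finite combination $f$ of kernel translates satisfies

$$f(0)=c,\qquad f(1)=0,\qquad f'(0)=c.$$

Choose $0<c\le\beta$ small enough that $f\in\mathcal F_B$. The actions are $0,\delta,1$. For small $\delta>0$, the unique optimum is $\delta$.

Let $I_S=\mu_S+\beta\sigma_S^2$ be the noise-free score based on $S\subseteq\{0,1\}$. There are three nonempty cases.

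- If $S=\{0\}$, then $I_S=c\kappa+\beta(1-\kappa^2)$. So $I_S'(0)=0$ and $I_S(1)-I_S(0)=(1-q)(\beta(1+q)-c)>0$.
- If $S=\{1\}$, then $I_S(x)=\beta(1-\kappa(1-x)^2)$. So $I_S'(0)=2\beta q\kappa'(1)<0$.
- If $S=\{0,1\}$, then $\mu_S(x)=c(\kappa(x)-q\kappa(1-x))/(1-q^2)$, and the differentiable function $\sigma_S^2$ has a minimum at $0$. So $I_S'(0)=cq\kappa'(1)/(1-q^2)<0$.

For sufficiently small $\theta>0$, all three cases satisfy $I_S'(0)<\theta(I_S(1)-I_S(0))$. We can therefore fix a small $\delta$, with $\theta\delta<1$, such that

$$I_S(\delta)<(1-\theta\delta)I_S(0)+\theta\delta I_S(1)\tag{7}$$

for every nonempty $S$. For the empty set, the two sides are equal.

By Lemma 2, (7) also holds for the score based on any nonempty sequence of observations from $\{0,1\}$, at any $\omega$. Action $\delta$ then scores below at least one of the others. If the first action is $0$ or $1$, it is never played. ∎

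The three rewards are nonnegative, and decreasing $c$ meets any prescribed positive Lipschitz bound on $f$. Thus, in this episodic setting with fixed hyper-parameters, the SE kernel cannot support the kind of guarantee stated in Theorem 1 of Zou et al. [2021], whose coefficient is independent of $\epsilon$. This does not bear on their empirical results.

**Data Efficiency.** For the Laplace kernel, the exponent in Theorem 2 is optimal, and using the standard deviation at least doubles it.

**Theorem 4.** *Take the Laplace kernel, $\omega=0$ and $\mathcal A=[0,1]^m$. For all sufficiently small $\epsilon$, with implied constants depending only on $m$:*

**(a)** *VB-Laplace with $\beta=B$ has $O((B/\epsilon)^m)$ $\epsilon$-bad episodes for every $f\in\mathcal F_B$.*

**(b)** *Every agent has $\Omega((B/\epsilon)^m)$ such episodes in expectation for some $f\in\mathcal F_B$.*

**(c)** *SD-Laplace with any fixed $\beta>0$ has $\Omega((\beta/\epsilon)^{2m})$ such episodes for some $f\in\mathcal F_B$.*

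*Proof.* Part (a) is Theorem 2 with $\Psi(v)=2Bv$. The lower bounds use bump functions, as in Bull [2011].

**Bumps.** Let $s=(m+1)/2$, and let $\Delta$ now denote the Laplacian. The Fourier transform of $e^{-\|x\|}$ is proportional to $(1+\|\xi\|^2)^{-s}$. Hence a smooth compactly supported $g$ has a representing measure with density proportional to $(1-\Delta)^sg$, which is integrable.

Fix a smooth $\varphi$ supported in the open unit ball, with $0\le\varphi\le\varphi(0)=1$. For $g=h\varphi(\cdot/h)$, scaling gives

$$\|(1-\Delta)^sg\|_{L^1}=\|(h^2-\Delta)^s\varphi\|_{L^1}.$$

This is bounded uniformly for $0<h\le1$. For integer $s$, that is immediate. For half-integer $s$, put $Q=h^2-\Delta$ and $u=Q^{s-1/2}\varphi$, and use

$$Q^{1/2}u=\frac1{2\sqrt\pi}\int_0^\infty\frac{u-e^{-tQ}u}{t^{3/2}}\,dt,\qquad\|u-e^{-tQ}u\|_{L^1}\le\min\{2\|u\|_{L^1},\,t\|Qu\|_{L^1}\}.$$

So there is $c_m>0$ such that $b_{z,h}=c_mBh\,\varphi((\cdot-z)/h)$ lies in $\mathcal F_B$ for all $z$ and all $0<h\le1$. Applying Theorem 1(a) to a bump centered at $x$ that vanishes on the data gives

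$$\sigma_n^2(x)\ge c_m\min\Big\{1,\ \min_j\|x-x_j\|\Big\}.\tag{8}$$

From now on, let $h=2\epsilon/(c_mB)$, so that each bump has height $2\epsilon$.

**Part (b).** The cube contains $J=\lfloor1/(2h)\rfloor^m$ disjoint open balls of radius $h$. Place the bump in a uniformly random one. Until the agent enters that ball, it observes only zeros and loses $2\epsilon$ per episode. The expected number of these episodes is at least $(J-1)/2$.

**Part (c).** Let $f=b_{0,h}$. Its squared RKHS norm is $\int f\,d\eta\le2\epsilon B$. For small $\epsilon$, the standard bound $|f-\mu_n|\le\|f\|_{\mathrm{RKHS}}\,\sigma_n$ therefore gives $|f-\mu_n|\le\beta\sigma_n/2$.

The counting argument in Theorem 2 applies to any sequence of inputs and shows that $\sigma_n(x_{n+1})\to0$. Choose $n$ with $\tfrac32\beta\sigma_n(x_{n+1})\le\epsilon$. Since $f\ge0$ and $x_{n+1}$ maximizes the score, every $x$ in the cube satisfies

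$$\tfrac12\beta\sigma_n(x)\le\mu_n(x)+\beta\sigma_n(x)\le f(x_{n+1})+\tfrac32\beta\sigma_n(x_{n+1})\le3\epsilon.$$

By (8), every point of the cube lies within $36\epsilon^2/(c_m\beta^2)$ of an input. Covering $[1/2,1]^m$ at this radius takes $\Omega((\beta/\epsilon)^{2m})$ inputs. For small $\epsilon$, these inputs lie outside the bump, and each loses $2\epsilon$. ∎

## 5 Conclusion and Future Work

For Laplace mixtures, the posterior variance equals the worst-case prediction error over $\mathcal F_1$, for all data and in all dimensions. Within the Matérn family, a fixed variance bonus is reliable exactly when $\nu\le1/2$. At the threshold, it attains the optimal dependence on the accuracy for this class. Replacing the SE kernel by the Laplace kernel therefore gives the exploration rule of VB-MCTS a PAC guarantee.

That guarantee assumes deterministic transitions, exact planning and fixed hyper-parameters. Extending it to length-scales learned from the data remains open, as does characterizing all kernels that obey the maximum principle.
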